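# The Value of a Demand Forecast in Online Resource Allocation with Non-Stationary Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows how many customers of each type to expect over a season. The seller does not know when they will come, and must learn their click-through rates online. The ratio $1-1/e$, which needs no forecast, has been regarded as the limit in this model. We determine what the forecast is worth.

For every finite model, including general contextual bandits with knapsacks, the optimal competitive ratio is the value of an explicit linear program. One algorithm attains it with $\tilde O(\sqrt T)$ regret and also attains ratio $1$ under stationary arrivals. For generalized linear models with $d$ features, the worst-case ratio is exactly $1-(1-1/d)^d$ for budgeted allocation and exactly $1/d$ for general knapsacks. Reaching the former can require a horizon exponential in $d$. Finally, for 0/1 responses and rewards in a bounded range, a forecast beats $1-1/e$ by a constant if and only if the response class has finite Littlestone dimension.

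## 1. Introduction

An advertising platform can often predict its total traffic well, while knowing little about the timing of that traffic or its response to a new campaign. If responses were known, the totals would be enough to earn almost the optimal revenue in any arrival order. If arrivals were stationary, responses could be learned early at little cost. When neither holds, inventory must be committed before some customer types have been seen.

Zhang, Qin and Chou (2024) formulated this problem. The ratio in their main theorem tends to $(e-1)/(2e-1)\approx0.387$ for large inventories, and they name $1-1/e$ as the best possible. Cheung et al. (2022) attain $1-1/e$ without using totals. This leaves open whether, when, and by how much the forecast helps.

Section 1.1 states our answers and Section 1.2 discusses earlier work. Section 2 gives the model, Section 3 the algorithm and theorems, and Section 4 some examples. Section 5 concludes. Complete proofs are in the appendices.

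### 1.1 Basic Setup and Contributions

#### 1.1.1 Basic setup

One customer arrives in each of $T$ periods. The type in period $t$ has an unknown distribution $\mu^t$, and only the forecast $\lambda=\sum_t\mu^t$ is given. In *budgeted allocation*, offering resource $i$ to type $x$ sells one unit with probability $f_i(x,\theta^*)$, at reward $r_i$. The parameter $\theta^*$ is unknown. We also treat *contextual bandits with knapsacks* (CBwK), where an action may consume several resources. An algorithm has ratio $\rho$ with regret $R$ if $\mathbb E[\mathrm{ALG}]\ge\rho\,\mathrm{LP}-R$, where LP is the fluid upper bound. Write
$$\Gamma_k=1-(1-1/k)^k .$$
This sequence decreases from $1$ to $1-1/e$.

#### 1.1.2 Main Contributions

**The optimal ratio of every finite model.** We reduce learning under arbitrary arrivals to a noiseless game in which types are revealed in batches. The value of this game is the optimal ratio. It is attained together with $\tilde O(\sqrt T)$ regret under stationary arrivals (Theorem 3.1).

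**The exact dependence on dimension.** With $d$ features, the worst-case ratio is $\Gamma_d$ for budgeted allocation and $1/d$ for CBwK. The regret is sublinear and independent of the number of types (Theorems 3.2 and 3.3). For $k\ge d$, the horizon needed to approach $\Gamma_k$ is exponential in $(k+1)/(k+1-d)$, up to a logarithmic factor in the exponent.

**When the $1-1/e$ barrier survives.** Suppose each resource appeals to an unknown set of types from a class $\mathcal H$, and rewards lie in a fixed range $[r,1]$. The worst-case ratio exceeds $1-1/e$ exactly when $\mathcal H$ is online learnable (Theorem 3.4). This covers classes for which the number of batches is unbounded.

### 1.2 Literature Review

**Contextual bandits with knapsacks.** Sublinear regret is known for stationary contexts (Badanidiyuru et al., 2014; Agrawal and Devanur, 2016). Adversarial inputs can force a loss factor of order $\log T$ (Immorlica et al., 2022). Lyu and Cheung (2023) use advice on total demand volume in a model without contexts. When each request reveals its rewards and consumption, one sample per period gives near-optimal revenue for large budgets (Ghuge et al., 2025; Faw et al., 2026). Those samples disclose the values of future requests, which our forecast does not.

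**Online resource allocation.** The ratio $1-1/e$ is due to Karp et al. (1990) and Mehta et al. (2007). Cheung et al. (2022) combine it with learning. Feng and Niazadeh (2021) prove that $\Gamma_k$ is optimal for fractional allocation when fully observed requests arrive in $k$ batches, and Lindermayr et al. (2026) add advice to that model. We use Feng and Niazadeh's batch rule and their staircase instance. Our customers arrive singly, in any order, with bandit feedback, and the algorithm creates the batches itself.

**Learning theory.** Exploring only where a prediction is uncertain comes from KWIK learning (Li et al., 2008). Our count of discoveries is related to the eluder dimension (Russo and Van Roy, 2013) and uses the determinant argument of Abbasi-Yadkori et al. (2011). The estimator follows Filippi et al. (2010). The link between thresholds and the dimension of Littlestone (1988) is due to Shelah and Hodges. Alon et al. (2019) brought it to private learning.

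## 2. Model

There is a set $\mathcal X$ of $L$ types, and there are $n$ actions and $m$ resources with capacities $c_j$. Let $B=\min_jc_j>0$ and $T\ge2$. Applying action $a$ to type $x$ gives an observed outcome in $[0,1]^{m+1}$, drawn independently from a law determined by $(x,a,\theta^*)$. Coordinate $0$ is the reward, and coordinate $j\ge1$ is the consumption of resource $j$. The mean of coordinate $j$ is $g_j(x,a,\theta^*)$. Rejection gives the zero outcome, and capacities may never be exceeded.

Budgeted allocation is the case $m=n$ described in Section 1.1.1, with $r_i\in(0,1]$.

### 2.1 Non-Stationary Customer Arrivals

The types $x^t\sim\mu^t$ are independent. The only restriction is $\sum_t\mu^t=\lambda$. In particular, every deterministic order of a known list of customers is allowed.

### 2.2 Unknown Click-Through Rates

In a **finite model**, $\theta^*$ lies in a known finite set $\Theta$. Here $\theta$ collects the parameters of all resources. Two parameters *agree on $x$* if every action has the same outcome law on $x$ under both.

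In a **generalized linear model**, $\mathcal X\subset\mathbb R^d$ and $1\le\|x\|\le S$. The lower bound holds whenever the features include an intercept. Each unknown mean has the form $\sigma(\langle x,\theta\rangle)$, with its own vector satisfying $\|\theta\|\le S$. The unknown means are the functions $f_i$ in budgeted allocation and the functions $g_j(\cdot,a)$ in CBwK. The known link $\sigma$ has slopes in $[\kappa,1]$, where $\kappa>0$. The logistic link qualifies after linear extension outside $[-S^2,S^2]$.

In an **eligibility model**, a case of budgeted allocation, $f_i(x)=\mathbf 1\{x\in h_i\}$. Each $h_i$ is an unknown member of a known set family $\mathcal H$.

### 2.3 An Upper Bound on the Optimal Revenue

A *plan* is an array $y(x,a)\ge0$ with $\sum_ay(x,a)\le1$ for each $x$. Define
$$G_j(y)=\sum_{x,a}\lambda_x\,y(x,a)\,g_j(x,a,\theta^*),\qquad \mathrm{LP}=\max\{G_0(y):G_j(y)\le c_j\text{ for all }j\ge1\}.$$
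The expected action frequencies of any policy form a feasible plan. Hence LP bounds the revenue even of a policy that knows $\theta^*$ and every $\mu^t$.

## 3. Algorithm and Analysis

### 3.1 The Plan-on-Discovery Algorithm

Once the response of a type can be predicted, the forecast lets us plan for all its customers at once, whenever they come. The algorithm keeps a growing set $P$ of *planned* types and never revises their plans.

It uses a bound $N$ on the number of unplanned customers and an estimation accuracy $\varepsilon$, both specified in Appendix C. Set
$$\Delta=\varepsilon T+N+1+\sqrt{T\log(mT)},\qquad\eta=\Delta/B.$$
If $\eta\ge1$, our bounds are vacuous and the algorithm rejects everyone.

> **Algorithm 1: Plan-on-Discovery (PoD).** Start with $P=\emptyset$. In period $t$:
>
> 1. If $x^t\in P$, take action $a$ with probability $(1-\eta)y(x^t,a)$ and otherwise reject. Always reject if planned customers have already used more than $c_j-N-1$ of some resource $j$.
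> 2. If $x^t\notin P$, the discovery rule either rejects or *explores* with a uniformly random action.
> 3. If the discovery rule opens a batch of unplanned types, fix their plan and add them to $P$.

**Discovery in finite models.** The *discovery tree* is built as follows. Each node $v$ has a candidate set $\Theta_v$, and the root has $\Theta$. Let $K_v$ be the set of types on which all candidates agree. The node has one child for each pair consisting of a type $x\notin K_v$ and a class of $\Theta_v$ under agreement on $x$. That class is the child's candidate set. The batch of $v$ is $K_v$ minus the known types of its parent, if it has one.

Linear program (1) in Appendix A chooses a plan for every batch so as to maximize the worst ratio over the leaves. Call its value $\rho^*$.

An unplanned type is explored until it has $N_0=\Theta(\log T)$ samples. It is then *identified*, meaning that we estimate the class of $\theta^*$ on it. Nothing is planned during the first $\lceil\sqrt T\rceil$ periods. If all types are identified by then, we plan them all by solving the estimated LP. Otherwise we open the root's batch. From then on, whenever an unplanned type is identified, we move to the corresponding child and open its batch. The plans are those of (1).

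**Discovery in generalized linear models.** Let $V=I+\sum xx^\top$, summed over explored customers. Call $\|x\|_{V^{-1}}$ the *width* of $x$, and fix thresholds $\delta<\omega$. An unplanned customer of width above $\delta$ is explored. Any other unplanned customer is rejected, and opens the batch of all unplanned types of width at most $\omega$. The estimated means of those types are frozen at that moment.

**Planning for at most $k$ batches.** For CBwK, solve the LP of the current batch with capacities $c/k$.

For budgeted allocation, use the rule of Feng and Niazadeh (2021). Put $\Psi_0=0$ and $\Psi_h(u)=(1-(1-u)/h)^h$ for $h\ge1$. Let $u_i$ and $u_i'$ be the planned fractions of $c_i$ before and after batch $l$, computed with the estimated means. Choose the plan that maximizes
$$\sum_ir_ic_i\int_{u_i}^{u_i'}\bigl(1-\Psi_{k-l}(u)\bigr)\,du\qquad\text{subject to }u_i'\le1\text{ for all }i.$$

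### 3.2 Performance Guarantees of PoD

A *finite instance* consists of a finite model, positive rational type frequencies $\bar\lambda$ and positive capacities $\bar c$. We set $\lambda=T\bar\lambda$ and $c=T\bar c$, and assume $\mathrm{LP}>0$ for some parameter.

**Theorem 3.1.** *Fix a finite instance of CBwK. Constants may depend on the instance.*

*(a) For every $\theta^*$ and every arrival process, PoD earns $\mathbb E[\mathrm{ALG}]\ge\rho^*\,\mathrm{LP}-O(\sqrt{T\log T})$.*

*(b) There is a constant $C'$ with the following property. If each type has at least $C'\log T$ expected arrivals in the first $\lceil\sqrt T\rceil$ periods, the same algorithm earns $\mathrm{LP}-O(\sqrt{T\log T})$. For large $T$ this includes stationary arrivals.*

*(c) Whenever $\lambda$ is integral, every algorithm has $\mathbb E[\mathrm{ALG}]\le\rho^*\,\mathrm{LP}$ for some deterministic order and some $\theta^*$ with $\mathrm{LP}>0$.*

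Thus sublinear regret against LP under all arrival processes is possible exactly when $\rho^*=1$. A path in the tree has at most $k=\min\{L,|\Theta|\}$ nonempty batches. Lemma B.1 therefore gives $\rho^*\ge\Gamma_k>1-1/e$ for budgeted allocation and $\rho^*\ge1/k$ for CBwK.

The next theorem needs no separation between parameters and no bound on $L$.

**Theorem 3.2.** *Consider a generalized linear model. Let $k\ge d$ and $\alpha=(k+1-d)/(k+1)$. Put $\rho=\Gamma_k$ for budgeted allocation and $\rho=1/k$ for CBwK. For every arrival process, PoD opens at most $k$ batches and earns*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \rho\,\mathrm{LP}-\Bigl(1+\frac{\mathrm{LP}}B\Bigr)\,\tilde O\!\left(\Bigl(k+S^2+\frac{Sn\sqrt d}{\kappa}\Bigr)T^{2/(2+\alpha)}\right).$$

For $B=\Omega(T)$, the choice $k=d$ gives ratios $\Gamma_d$ and $1/d$ with regret $\tilde O(T^{1-1/(2d+3)})$. The choice $k=2d-1$ gives regret $\tilde O(T^{4/5})$. The ratios at $k=d$ are optimal, and some deterioration of the regret as $k$ approaches $d$ is unavoidable.

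**Theorem 3.3.** *The following hold for linear models in dimension $d$ with deterministic orders.*

*(a) For budgeted allocation, no ratio above $\Gamma_d$ is attainable with $o(T)$ regret on every instance.*

*(b) For CBwK, even with one resource, no ratio above $1/d$ is attainable with $o(T)$ regret on every instance.*

*(c) Let $k\ge d$, $K=k+1$ and $\alpha=(K-d)/K$. Let $T$ be a positive multiple of $n=100K^3$ with $T\le e^{1/(40\alpha)}/(200K^2)$. Every algorithm has a budgeted allocation instance, with $n$ resources, $S=\sqrt K$ and $B=T/n$, on which*
$$\mathbb E[\mathrm{ALG}]\le\Gamma_k\,\mathrm{LP}-\frac{T}{16K^2}.$$

With the parameters of (c), Theorem 3.2 gives regret below $T/(16K^2)$ once $T\ge K^{O(1/\alpha)}$. So the necessary horizon is determined up to a factor $\log K$ in the exponent. In particular, ratio $\Gamma_d$ is incompatible with regret $\mathrm{poly}(n,d)\,T^{1-c}$ for any constant $c>0$.

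For a set family $\mathcal H$ and $r\in(0,1]$, let $\rho(\mathcal H,r)$ be the infimum of $\rho^*$ over all finite eligibility instances for $\mathcal H$ with rewards in $[r,1]$. The numbers of types and resources are unrestricted.

**Theorem 3.4.** *If $\mathcal H$ has infinite Littlestone dimension, then $\rho(\mathcal H,r)=1-1/e$. If it has Littlestone dimension $D<\infty$, then*
$$\rho(\mathcal H,r)\ge1-1/e+\epsilon(D,r),$$
*where $\epsilon(D,r)>0$ depends only on $D$ and $r$.*

### 3.3 Proof Sketches

**Timing does not matter within a batch.** Few customers arrive before their type is planned. So almost all the forecast mass of a batch is still to come when the batch opens, and the plans are realized however the batches interleave. Conversely, an adversary can send all known types before each new discovery. These two facts give Theorem 3.1.

**Dimension bounds the number of batches.** The customer who opens a batch has seen its width fall from at least $\omega$ to at most $\delta$ since the previous opening. When the thresholds are far enough apart, this uses nearly a full dimension's share of the possible growth of $\det V$. For Theorem 3.3(c), we alter a hard $K$-stage instance so that it stays hard but lies exponentially close to rank $d$.

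**Hard instances contain thresholds.** If the ratio is close to $1-1/e$ under some prior, then some resource must repeatedly appear to lose its future demand and then regain it. At each such moment there is a plausible continuation in which the demand never returns. The eligibility sets in these continuations form a long threshold pattern, which an online learnable class cannot contain.

## 4. Numerical Examples

The values in this section follow from the theorems. We ran no simulations.

| Features $d$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Budgeted allocation | 1 | 0.750 | 0.704 | 0.672 | 0.651 | 0.632 |
| CBwK | 1 | 0.500 | 0.333 | 0.200 | 0.100 | 0 |

Every finite budgeted allocation instance with two types, the size simulated by Zhang et al. (2024), has $\rho^*\ge3/4$.

Suppose each advertisement appeals to at most $s$ unknown segments. The discovery tree can then be arbitrarily deep, but the Littlestone dimension is at most $s$. The forecast therefore gains a constant over $1-1/e$. If each advertisement instead appeals to the customers below an unknown cutoff on a real-valued feature, the forecast gains nothing in the worst case.

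## 5. Conclusion

A demand forecast turns learning under arbitrary arrivals into allocation in batches. This gives the optimal ratio for every finite instance and its exact worst case in each dimension. For eligibility models, it identifies online learnability as the condition for beating $1-1/e$.

Three questions remain open. Program (1) can be exponentially large, and we do not know the complexity of computing $\rho^*$. We have not determined the best regret exponent at ratio $\Gamma_d$ for fixed $d$. Finally, our proof of Theorem 3.4 gives no explicit $\epsilon(D,r)$ and does not cover general real-valued responses.

## A. Appendix: LP Formulation

Give each node $v$ of the discovery tree a plan $y_v$ on its batch. The batches on the path to a leaf $w$ partition $\mathcal X$, so their plans combine into one plan $y^w$. All candidates at $w$ agree on every type. They therefore define common functions $G_j^w$ and a common value $\mathrm{LP}^w$. Set
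$$\rho^*=\max\bigl\{\rho:\ G_0^w(y^w)\ge\rho\,\mathrm{LP}^w\ \text{ and }\ G_j^w(y^w)\le c_j\ \text{ for all leaves }w\text{ and all }j\ge1\bigr\}.\tag{1}$$
This is a linear program in $\rho$ and $(y_v)$. Its value is unchanged when $\lambda$ and $c$ are scaled by a common factor.

## B. Appendix: Technical Lemmas

The budgeted part of the first lemma is due to Feng and Niazadeh (2021). We include a proof in our notation.

**Lemma B.1.** *On any sequence of at most $k$ batches with given means, the planning rules produce a feasible plan. Its value is at least $\rho$ times the LP value on the union of the batches, where $\rho=1/k$ for CBwK and $\rho=\Gamma_k$ for budgeted allocation.*

*Proof.* Let $y^*$ be optimal on the union. For CBwK, the restriction of $y^*/k$ to each batch is feasible for that batch's program, which proves the claim.

For budgeted allocation, let $u_i^l$ be the load after batch $l$, and put $z_i^l=u_i^l-u_i^{l-1}$. The optimality conditions give prices $p_i^l\ge\Psi_{k-l}(u_i^l)$, with equality if $u_i^l<1$. Each type uses only options that maximize $r_if_i(x)(1-p_i^l)$, with rejection worth zero. Prices above $1$ can be lowered to $1$ without affecting this property. Then $p_i^l=\Psi_{k-l}(u_i^l)$ for all $l<k$. Put $p_i^0=\Psi_k(0)=1-\Gamma_k$.

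For $h\ge1$, the AM–GM inequality gives $(1-z)\Psi_h(u+z)\le\Psi_{h+1}(u)$. Hence
$$(1-z_i^l)\,p_i^l\le p_i^{l-1}\qquad(l<k).$$
This also holds for $l=k$, because $p_i^k>0$ forces $1-z_i^k=u_i^{k-1}=p_i^{k-1}$. Telescoping shows that $w_i:=\sum_lz_i^lp_i^l$ satisfies $w_i\ge p_i^l-p_i^0$ for every $l$.

For $x$ in batch $l$, put $\beta_x=\max_ir_if_i(x)(1-p_i^l)$. Let $z_i^{*l}$ be the fraction of $c_i$ that $y^*$ uses on batch $l$, so that $\sum_lz_i^{*l}\le1$. The value of our plan is
$$\sum_x\lambda_x\beta_x+\sum_ir_ic_iw_i\ \ge\ \sum_{i,l}r_ic_iz_i^{*l}\,(1-p_i^l+w_i)\ \ge\ \Gamma_k\sum_{i,l}r_ic_iz_i^{*l}.\qquad\square$$

**Lemma B.2.** *Suppose the plans depend only on the arrivals and the exploration data, and that at most $N$ customers are ever unplanned. Let $P$ and $y$ be the final planned set and plan, with $y=0$ outside $P$. Suppose that, with probability at least $1-2/T$,*
$$G_j(y)\le c_j+\varepsilon T\ \ (j\ge1),\qquad G_0(y)\ge\rho(1-\eta)\mathrm{LP}-\lambda(\mathcal X\setminus P)-2\varepsilon T,\tag{2}$$
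*where $\rho\le1$. Then $\mathbb E[\mathrm{ALG}]\ge\rho\,\mathrm{LP}-5(1+\mathrm{LP}/B)\Delta$.*

*Proof.* We may assume $\eta<1$. Planned customers use at most $c_j-N$ of resource $j$, so exploration is always feasible.

Let $P_t$ be the planned set at the start of period $t$, and put $U=\sum_t\mu^t(\mathcal X\setminus P_t)$. Since $x^t$ is independent of the past, $\mathbb EU$ is the expected number of unplanned customers. Thus $\mathbb EU\le N$. Also $\lambda(\mathcal X\setminus P)\le U$.

Consider a shadow run that omits the stock check in Step 1. It produces the same plans. Let $Y_j$ be its total outcome in coordinate $j$ from planned customers. The sum of the conditional means of these outcomes is $(1-\eta)A_j$, where
$$A_j=\sum_t\sum_{x\in P_t}\mu_x^t\sum_ay(x,a)\,g_j(x,a,\theta^*)\ \in\ [G_j(y)-U,\ G_j(y)].$$
By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ we have $Y_j\le(1-\eta)A_j+\sqrt{T\log(mT)}$ for all $j\ge1$. If (2) also holds, then $Y_j\le c_j-N-1$, because $\eta c_j\ge\Delta$. In that case the real and shadow runs coincide.

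Revenue is at most $T$, so
$$\mathbb E[\mathrm{ALG}]\ge\mathbb EY_0-3\ge(1-\eta)\bigl(\mathbb EG_0(y)-N\bigr)-3.$$
By (2), $\mathbb EG_0(y)\ge\rho(1-\eta)\mathrm{LP}-N-2\varepsilon T-2$. Therefore
$$\mathbb E[\mathrm{ALG}]\ge\rho\,\mathrm{LP}-2\eta\,\mathrm{LP}-2N-2\varepsilon T-5.\qquad\square$$

**Lemma B.3 (staircase).** *Fix integers $n=n_1\ge\dots\ge n_K\ge1$ and put $n_{K+1}=0$. Take $n$ resources of reward $1$ and integer capacity $b$. Draw a uniformly random chain $[n]=A_1\supseteq\dots\supseteq A_K$ with $|A_j|=n_j$, and put $A_0=A_1$.*

*Types $1,\dots,K$ arrive in order, with $b(n_j-n_{j+1})$ customers of type $j$. Type $j$ buys with probability $1$ on $A_j$, with probability $\gamma_j\le1-n_K/n_j$ on $A_{j-1}\setminus A_j$, and never elsewhere. Then $\mathrm{LP}=T=nb$, and every algorithm satisfies*
$$\frac{\mathbb E[\mathrm{ALG}]}T\le1-\frac{n_K}n\sum_{j<K}\Bigl(1-\frac{n_{j+1}}{n_j}\Bigr).\tag{3}$$

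*Proof.* Assigning type $j$ to $A_j\setminus A_{j+1}$, with $A_{K+1}=\emptyset$, sells everything.

The resources in $A_K$ sell at most $bn_K$ units. While type $j$ arrives, condition on the history and on $A_1,\dots,A_j$. The set $A_K$ is then a uniform $n_K$-subset of $A_j$. So any offer makes a sale outside $A_K$ with probability at most $1-n_K/n_j$. Expected revenue is thus at most $bn_K+b\sum_{j<K}(n_j-n_{j+1})(1-n_K/n_j)$, which is (3). $\square$

## C. Appendix: Omitted Proofs from Section 3

### C.1 Proof of Theorem 3.1

For each type, the pair consisting of a uniform action and its outcome has one of finitely many laws. Any two distinct laws differ on some event. By Hoeffding's inequality, $N_0=\lceil C\log T\rceil$ samples identify the true law with error probability at most $1/(LT)$, for a suitable constant $C$. So all identifications are correct with probability at least $1-1/T$. If they ever conflict, we give all remaining types the zero plan.

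At most $N=\lceil\sqrt T\rceil+LN_0$ customers are unplanned. Take $\varepsilon=0$. Then $\Delta=O(\sqrt{T\log T})$ and $\mathrm{LP}/B=O(1)$.

(a) Suppose the identifications are correct. If all types are planned after the initial phase, (2) holds even with $\rho=1$. Otherwise the algorithm follows a path whose candidate sets contain $\theta^*$. Extend this path to a leaf $w$ containing $\theta^*$. The final plan is $y^w$ restricted to $P$. It is feasible and has value at least $\rho^*\mathrm{LP}-\lambda(\mathcal X\setminus P)$. Apply Lemma B.2.

(b) Choose $C'$ so that $C'\log T\ge2N_0+8\log(LT)$. By the Chernoff bound, every type arrives at least $N_0$ times in the initial phase with probability at least $1-1/T$. So (2) holds with $\rho=1$ with probability at least $1-2/T$.

(c) For a leaf $w$, choose $\theta^*\in\Theta_w$ and send the batches along its path consecutively, in a fixed order within each batch. Let $v$ be a node on this path. The law of the history up to the end of $v$'s batch is the same for all leaves below $v$, because their parameters agree on $K_v$.

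We may therefore define $y_v(x,a)$, for $x$ in that batch, as the expected fraction of type-$x$ customers who receive action $a$. These plans satisfy the capacity constraints of (1). The algorithm's expected revenue at $w$ is $G_0^w(y^w)$. By optimality of $\rho^*$, some leaf with $\mathrm{LP}^w>0$ has $G_0^w(y^w)\le\rho^*\mathrm{LP}^w$. $\square$

### C.2 Proof of Theorem 3.2

Let $M\le n(m+1)$ be the number of unknown means. Set
$$\ell=\log(1+TS^2),\qquad\delta=T^{-1/(2+\alpha)},\qquad\omega=2S\sqrt\ell\,\delta^\alpha,$$
$$\varepsilon=\omega\Bigl(S+\frac{2n}\kappa\sqrt{d\log(MkT)}\Bigr),\qquad N=\frac{2d\ell}{\delta^2}+k.$$
If $\omega>1$, then $\Delta>T$ and the guarantee is vacuous, so the algorithm may reject everyone. Assume $\omega\le1$.

**Number of explorations.** Each exploration multiplies $\det V$ by more than $1+\delta^2$. After $E$ explorations,
$$(1+\delta^2)^E\le\det V\le(1+ES^2/d)^d\le e^{d\ell}.$$
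Thus $E\le2d\ell/\delta^2$. Substituting this back gives
$$\det V\le(3\ell S^2)^d\,\delta^{-2d}.\tag{4}$$

**Number of batches.** If $V\preceq V'$, then $\|x\|_{V^{-1}}^2/\|x\|_{V'^{-1}}^2\le\det V'/\det V$. Indeed, the eigenvalues of $V^{-1/2}V'V^{-1/2}$ are all at least $1$, so the largest is at most their product.

The customer who opens a batch has width at most $\delta$. At the previous opening, its type had width above $\omega$, since it was left unplanned. For the first batch, its initial width was $\|x\|\ge1\ge\omega$. So $k+1$ batches would give
$$\det V\ge(\omega/\delta)^{2(k+1)}=(4\ell S^2)^{k+1}\delta^{-2d},$$
contradicting (4). Hence there are at most $k$ batches and at most $N$ unplanned customers.

**Estimation.** Fix an unknown mean, with parameter $\theta$ and belonging to action $a$. In an explored period $t$, let $z_t$ be $n\mathbf 1\{a_t=a\}$ times the relevant outcome coordinate. Then $z_t\in[0,n]$ has mean $\sigma(\langle x^t,\theta\rangle)$. At a batch opening, let $\hat\theta$ solve
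$$\sum_t\bigl(\sigma(\langle x^t,\hat\theta\rangle)-z_t\bigr)x^t+\kappa\hat\theta=0.$$
This is the optimality condition of a strongly convex program.

Put $\zeta=\sum_t(z_t-\sigma(\langle x^t,\theta\rangle))x^t$. Taking the inner product of the equation with $\hat\theta-\theta$, and using the lower bound on the slopes, gives
$$\kappa\|\hat\theta-\theta\|_V^2\le\langle\zeta-\kappa\theta,\hat\theta-\theta\rangle,\qquad\text{so}\qquad\|\hat\theta-\theta\|_V\le S+\|\zeta\|_{V^{-1}}/\kappa.$$

Condition on the whole arrival sequence. The explored periods and the opening times are then fixed, and the $z_t$ are independent. Since $\sum_t\|x^t\|_{V^{-1}}^2\le d$, we have $\mathbb E\|\zeta\|_{V^{-1}}\le n\sqrt d/2$. The squared bounded-difference constants of $\|\zeta\|_{V^{-1}}$ sum to at most $n^2d$. By McDiarmid's inequality, $\|\zeta\|_{V^{-1}}\le2n\sqrt{d\log(MkT)}$ except with probability $1/(MkT)$.

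Use $\sigma(\langle x,\hat\theta\rangle)$, clipped to $[0,1]$, as the estimate. Types in the batch have width at most $\omega$. A union bound shows that all frozen estimates are within $\varepsilon$ of the truth with probability at least $1-1/T$.

**Revenue.** On this event, feasibility for the estimated means gives $G_j(y)\le c_j+\varepsilon T$. Let $y^*$ be optimal for the true means. The restriction of $(1-\eta)y^*$ to $P$ is feasible for the estimated means, because $\eta c_j\ge\varepsilon T$. Its estimated value is at least $(1-\eta)\mathrm{LP}-\lambda(\mathcal X\setminus P)-\varepsilon T$.

Apply Lemma B.1, and subtract a further $\varepsilon T$ to pass from the estimated to the true value of $y$. This gives (2). Since $\delta^\alpha T=\delta^{-2}=T^{2/(2+\alpha)}$, Lemma B.2 completes the proof. $\square$

### C.3 Proof of Theorem 3.3

(a) The case $d=1$ is trivial. Otherwise use Lemma B.3 with $K=d$, $\gamma_j=0$ and $n_j=d^{d-j}(d-1)^{j-1}$. Give type $j$ the feature vector $e_j$. The right side of (3) equals $\Gamma_d$, and $b$ can be arbitrarily large.

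(b) Types $e_1,\dots,e_d$ arrive in order, with $B$ customers each. The single action uses one unit of a resource of capacity $B$. Fix $H>1$. Under parameter $l\in[d]$, type $j$ pays $H^{j-d}$ if $j\le l$, and pays zero otherwise.

The expected fraction $y_j$ of type $j$ that is accepted is the same for all $l\ge j$. Taking $l=d$ shows $\sum_jy_j\le1$. Under parameter $l$, the ratio is $\sum_{j\le l}y_jH^{j-l}\le y_l+1/H$. For some $l$ this is at most $1/d+1/H$, and $H$ is arbitrary.

(c) Put $s=K-d$, $q=1-1/K$ and $n_j=\lceil nq^{j-1}\rceil$. Since $q^{K-1}\ge1/e$, we have $n_{j+1}/n_j\le q+e/n$. The right side of (3) is therefore at most $\Gamma_K+eK/n$.

The hypothesis on $T$ forces $K/s\ge60$. For $j\le K/15$ we have $n_K/n_j\le e^{-14/15}+e/n\le2/5$, so $\gamma_j=3/5$ is allowed in Lemma B.3.

Let $h=2\lfloor K/(30s)\rfloor-2$. Choose $s$ disjoint blocks of the form $\{a,\dots,a+h+1\}$ among the types $j\le K/15$. In each block, set $\gamma_j=3/5$ for $a<j\le a+h$. Set every other $\gamma_j$ to zero.

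Let $F_j\in\mathbb R^K$ list the purchase probabilities of type $j$, indexed by the last stage $l$ for which a resource lies in $A_l$. Thus $F_j(l)=1$ for $l\ge j$, $F_j(j-1)=\gamma_j$, and the other entries vanish. With $e_0=0$,
$$F_j-F_{j+1}=(1-\gamma_{j+1})e_j+\gamma_je_{j-1}.$$
Since $h$ is even, within each block this telescopes to
$$\sum_{i=0}^h\Bigl(-\frac23\Bigr)^i\bigl(F_{a+i}-F_{a+i+1}\bigr)=w\,e_{a+h},\qquad w=(2/3)^h.$$

The coefficient of $F_a$ on the left is $1$. Replace $F_a$ by $F_a-we_{a+h}$ in each block. The new vectors satisfy $s$ linear relations with disjoint supports, so they span a space of dimension at most $d$. Use them as the feature vectors. Their norms lie in $[1,\sqrt K]$. A resource with last stage $l$ has as its parameter the projection of $e_l$ onto this space.

The replacement changes each purchase probability by at most $w$. Coupling the two runs shows that it changes expected revenue by at most $T^2w$. Since $h\ge K/(15s)-4$, we have $w\le5.1\,e^{-1/(40\alpha)}$, and so $Tw\le0.026/K^2$. Also $eK/n\le0.028/K^2$.

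Finally, for $x\ge2$ the function $(1-1/x)^x$ is at least $1/4$ and has logarithmic derivative at least $1/(2x^2)$. Hence $\Gamma_k-\Gamma_K\ge1/(8K^2)$. Averaged over the chain, the shortfall from $\Gamma_kT$ is at least $(0.125-0.054)T/K^2\ge T/(16K^2)$. Some fixed chain has at least this shortfall. $\square$

### C.4 Proof of Theorem 3.4

Say that $\mathcal H$ *contains $k$ thresholds* if there are types $x_1,\dots,x_k$ and sets $h_1,\dots,h_k\in\mathcal H$ with $x_l\in h_j$ exactly when $l\le j$. We use the following result of Shelah and Hodges (see Alon et al., 2019). A class of Littlestone dimension at least $D$ contains $\lfloor\log_2D\rfloor$ thresholds. A class containing $k$ thresholds has Littlestone dimension at least $\lfloor\log_2k\rfloor$.

Every instance has $\rho^*\ge1-1/e$ by Lemma B.1. If $\mathcal H$ contains $k$ thresholds, it realizes the $k$-stage staircase of Theorem 3.3(a). That instance has $\rho^*\le\Gamma_k$ by Theorem 3.1(a). This proves the first assertion.

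For the second, fix $k$ and $r$. Take any sequence of eligibility instances, possibly for different classes, with rewards in $[r,1]$ and $\rho^*\to1-1/e$. It suffices to show that one of these classes contains $k$ thresholds. Below, $o(1)$ and $\Omega(1)$ refer to this sequence, with $k$ and $r$ fixed.

**Step 1: a hard prior.** Apply the minimax theorem to (1), over the leaves with positive LP value. It gives a prior on leaves under which every feasible family of plans has expected value at most $\rho^*\,\mathbb E[\mathrm{LP}]$. Scale $\lambda$ and $c$ so that $\mathbb E[\mathrm{LP}]=1$. For each leaf, fix an optimal plan $y^*$ supported on eligible pairs.

Give the point $r_i$ a mass equal to the expected revenue of resource $i$ under $y^*$. Along a subsequence, these probability measures on $[r,1]$ converge weakly. Let $r_*$ be the largest point in the support of the limit. Set $y^*$ to zero on resources with $r_i>1.01r_*$, which loses $o(1)$. Call a resource *top* if $0.99r_*\le r_i\le1.01r_*$. Top resources carry $\Omega(1)$ of the expected revenue.

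**Step 2: continuous information.** Regard the customers of type $x$ as the points $z$ of an interval of length $\lambda_x$. Traverse the random path of the tree as follows.

At each node, first serve its batch at unit speed in a fixed order. Then reveal the next child gradually: show a Brownian motion whose drift is the unit vector indexed by that child, with its infinite time axis compressed into a finite interval. The posterior then moves continuously and ends at a point mass. Let $(\mathcal F_s)$ be the resulting right-continuous filtration.

Every adapted fractional allocation has expected revenue at most $\rho^*$. To see this, discard overflow and average the allocation at each node over the signals. Given the node, the signals seen so far are independent of the leaf. So the result is a feasible family of plans with the same expected revenue. Nodes of prior probability zero receive the zero plan.

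Define three quantities for each resource $i$:

- $q_i(z)$ is the posterior mean of $y^*(z,i)$ when $z$ is served. Thus $\sum_iq_i(z)\le1$, and $q_i(z)>0$ only if $z$ is eligible for $i$.
- $Q_i(s)$ is $c_i^{-1}\int q_i(z)\,dz$ over the customers served by time $s$.
- $R_i(s)$ is the conditional mean, given $\mathcal F_s$, of $c_i^{-1}\int y^*(z,i)\,dz$ over the unserved customers.

The process $R_i$ is continuous, lies in $[0,1]$ and ends at $0$. The process $R_i+Q_i$ is a bounded martingale.

**Step 3: consequences of near-tightness.** Let $u_i$ be the fraction of $c_i$ allocated so far, capped at $1$. Call a top resource *idle* while $R_i\le1/2$ and $u_i<1/4$.

Consider the following allocation. A customer eligible for an idle resource is *diverted* to the lowest-indexed such resource. Any other customer $z$ is split according to $q(z)$. Let $J$ be the total diverted mass, and define
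$$\Phi=\sum_ir_ic_i\bigl[u_i+R_i(1-e^{u_i-1})\bigr].$$
Initially $\Phi=1-1/e-o(1)$. At the end, $\Phi$ equals the revenue. While information is being revealed, $\Phi$ is a martingale.

An undiverted customer increases $\Phi$ at rate
$$\sum_ir_i\,q_i(z)\,(1-R_i)\,e^{u_i-1}\,\mathbf 1\{u_i<1\}.$$
A diverted customer increases it at rate at least
$$0.99r_*\bigl(1-\tfrac12e^{-3/4}\bigr)-1.01r_*(1-1/e)>0.1r.$$
Expected revenue is at most $1-1/e+o(1)$. So both kinds of increase have expected total $o(1)$.

Let $\nu$ be the measure on pairs (top resource $i$, sample path) that weights the path law by $c_i$. We omit the index $i$ under $\nu$. Let $b\le1/4$ be the fraction of the resource's capacity filled by diverted customers. Then $u\le Q+b$, so $Q<3/4$ implies $u<1$. Diverted customers contribute at most $\mathbb EJ$ to the integral below. Therefore
$$\mathbb EJ=o(1),\qquad\int\!\!\int(1-R)\,\mathbf 1\{Q<3/4\}\,dQ\,d\nu=o(1).\tag{5}$$

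**Step 4: repeated false alarms.** Put $\xi=1/(16k)$ and $\tau_0=0$. For $1\le j\le k$, let $\tau_j$ be the first time at which
$$Q-Q(\tau_{j-1})\in[\xi/2,\,2\xi]\quad\text{and}\quad R=1/4.$$
Set $\tau_j=\infty$ if there is no such time or if $\tau_{j-1}=\infty$. When $\tau_j$ is finite, $Q(\tau_j)\le1/8$.

Let $m_j=\int_{\{\tau_j<\infty\}}R(\tau_j)\,d\nu$, which is at most $1/r$. Step 1 gives $m_0=\Omega(1)$. We show that $m_{j-1}=\Omega(1)$ implies $m_j=\Omega(1)$.

On $\{\tau_{j-1}<\infty\}$, let $Z$ be the total growth of $Q$ after $\tau_{j-1}$. Put $Z=0$ elsewhere. Define $G(a)=\nu(Z>a)$ and $H(a)=\int_a^\infty G$. Let $s_a$ be the infimum of the times at which this growth exceeds $a$. Optional stopping gives
$$H(0)=m_{j-1},\qquad H(a)=\int_{\{Z>a\}}R(s_a)\,d\nu .$$
So $G(a)-H(a)=\int_{\{Z>a\}}(1-R(s_a))\,d\nu\ge0$, and (5) gives $\int_0^{3\xi}(G-H)=o(1)$.

Since $H'=-G$ almost everywhere, it follows that $H(a)=m_{j-1}e^{-a}+o(1)$ uniformly on $[0,3\xi]$. As $G$ is monotone, taking difference quotients gives $G(a)=m_{j-1}e^{-a}+o(1)$ at $a=\xi$ and at $a=2\xi$. Thus $\nu(\xi<Z\le2\xi)=\Omega(1)$.

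Among these pairs, consider those with $R<1/4$ throughout the growth from $\xi/2$ to $\xi$. Each contributes at least $3\xi/8$ to the inner integral in (5), so they have measure $o(1)$. On all the others, $R$ passes through $1/4$ while the growth lies in $[\xi/2,2\xi]$, because $R$ is continuous and ends at $0$. Hence $m_j=\Omega(1)$. In particular,
$$\nu(\tau_k<\infty)=\Omega(1).\tag{6}$$

**Step 5: each alarm could be final.** Fix $j\ge1$. Let $I_j$ be the event that the resource is idle at all times from $\tau_j$ on. The process $R$ is a nonnegative supermartingale with $R(\tau_j)=1/4$. So it stays at most $1/2$ with conditional probability at least $1/2$.

If it does so and $I_j$ still fails, then $u$ reaches $1/4$. This requires either $b\ge1/16$, or a growth of $1/16$ in $Q$ while $R\le1/2$. The first event has $\nu$-measure at most $16\,\mathbb EJ$. The second contributes at least $1/32$ to the inner integral in (5). Both therefore have measure $o(1)$. By Markov's inequality, on $\{\tau_j<\infty\}$ and outside a set of measure $o(1)$,
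$$\mathbb P(I_j\mid\mathcal F_{\tau_j})\ge1/3.\tag{7}$$

**Step 6: the resource's customers are unlikely to be diverted.** Fix $j$, and write $\tau^i$ for the time $\tau_j$ of top resource $i$. On $\{\tau^i<\infty\}$, define
$$\varphi_{ij}(z)=\mathbb P(z\text{ is diverted}\mid\mathcal F_{\tau^i}),\qquad M_i(z)=\mathbb E[q_i(z)\mid\mathcal F_{\tau^i}].$$
Set both to zero elsewhere, and put $W(z)=\sum_iM_i(z)$.

Conditioning at the later of two stopping times gives $\mathbb E[M_iM_{i'};\,\tau^i\le\tau^{i'}]\le\mathbb E[M_iq_{i'}]$. Since $\sum_{i'}q_{i'}\le1$, we obtain the standard energy inequality $\mathbb EW(z)^2\le2\,\mathbb EW(z)$. Also $\int\mathbb EW(z)\,dz\le1/r$.

Conditional expectation is self-adjoint, so the Cauchy–Schwarz inequality yields
$$\int\!\!\int\varphi_j\,dQ\,d\nu=\sum_i\int\mathbb E\bigl[q_i(z)\varphi_{ij}(z)\bigr]dz=\int\mathbb E\bigl[W(z);\,z\text{ diverted}\bigr]dz\le\sqrt{2\,\mathbb EJ/r}=o(1).\tag{8}$$

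**Step 7: the thresholds.** By (6), (7) and (8), far enough along the sequence there are a resource $i$ and a sample path with three properties:

- $\tau_k<\infty$;
- (7) holds for every $j\in[k]$;
- $\sum_{j=1}^k\int\varphi_j\,dQ<\xi/(6k)$.

Between $\tau_{l-1}$ and $\tau_l$, the process $Q$ grows by at least $\xi/2$. So some customer $z_l$ served strictly between these times has $q_i(z_l)>0$ and $\sum_j\varphi_j(z_l)<1/(3k)$. Let $x_l$ be its type.

Fix $j\in[k]$. By (7) and a union bound, the history up to $\tau_j$ has a continuation in which $i$ stays idle and none of $z_1,\dots,z_k$ is diverted. Let $h_j\in\mathcal H$ be the eligibility set of $i$ in that continuation.

If $l\le j$, then $x_l$ was already known to be eligible for $i$ at time $\tau_j$, so $x_l\in h_j$. If $l>j$, then $z_l$ is unserved at $\tau_j$. In the continuation it is served while $i$ is idle, yet it is not diverted, so $x_l\notin h_j$.

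Thus $x_l\in h_j$ exactly when $l\le j$, and the class contains $k$ thresholds. $\square$
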